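\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage[boxed]{algorithm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}
\title{Proper Equivalence Query Learning of DNF\\ by the Pigeonhole Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a half-page proof of the theorem of Hellerstein, Kletenik, Sellie and
Servedio that $s$-term DNF formulas on $n$ variables can be properly learned
from equivalence queries in time $2^{O(\sqrt{n\log s}\,\log n)}$. One use of
the pigeonhole principle replaces both their seed lemma and their
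decision-list algorithm. The resulting deterministic algorithm is also faster:
it runs in time $2^{O(\sqrt{n\log s\log n})}$. Separately, we show that a
randomized variant runs in expected time $2^{O(\sqrt{n\log s})}$, which for
polynomial-size DNF is optimal up to the constant in the exponent.
\end{abstract}

\section{Introduction}

In Angluin's equivalence query (EQ) model~\cite{Ang88}, a learner proposes
hypotheses and receives counterexamples until it identifies the target. A
learner for DNF is \emph{proper} if each of its hypotheses is a DNF formula, of
any size. Angluin showed that no proper learner runs in polynomial
time~\cite{Ang90}. With improper hypotheses, Bshouty~\cite{Bsh96} learned
polynomial-size DNF in time $2^{\tilde O(\sqrt n)}$, and Klivans and
Servedio~\cite{KS04} in time $2^{\tilde O(n^{1/3})}$.

Hellerstein, Kletenik, Sellie and Servedio~\cite{HKSS} settled the proper case
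up to logarithmic factors in the exponent. Their main theorem (Theorem~4 of
the arXiv version) is that $s$-term DNF can be properly EQ-learned in time
$2^{O(\sqrt{n\log s}\,\log n)}$. They also proved a lower bound of
$2^{\Omega(\sqrt{n\log n})}$ for polynomial-size DNF.

Their proof of the main theorem, which is the only one we know of, has three
parts. First, a procedure that repeatedly fixes forced or frequent literals
proves the \emph{seed lemma}: a partial function with a positive example and a
small DNF agrees with a monomial on some large subcube containing a positive
example. (They note that Bshouty's decomposition of DNF could be used for this
step.) Second, the lemma is iterated to sort the positive examples into
layers. Third, a variant of the decision-list algorithm of~\cite{HSW90} runs a
monomial learner for every potential seed in every layer, and is analyzed
through an invariant relating its state to those layers.

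In this paper we prove the theorem without any of these parts. Our algorithm
takes the literals common to a few positive counterexamples, deletes a few of
them, and proposes the disjunction of all such terms that have not been
refuted. A new positive counterexample must then falsify many of the literals
common to the earlier ones from the same target term. There are only $n$ such
literals to lose, so there are few positive counterexamples, and hence few
terms to refute. This gives the better bound
$2^{O(\sqrt{n\log s\log n})}$, and the same improvement for the certificates
for DNF size in~\cite{HKSS}. The complete proof is in
Sections~\ref{sec:cand} and~\ref{sec:eq}.

The operations that the algorithm performs are familiar. Intersecting positive
examples and discarding refuted terms go back to Valiant~\cite{Val84}. De,
Diakonikolas and Servedio~\cite{DDS15} form candidate terms from the literals
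common to $O(\log n)$ uniformly random satisfying assignments. Alman,
Nadimpalli, Patel and Servedio~\cite{ANPS25}, working with membership queries,
add all nearby terms to a list of candidates, prune the list, and exploit
positive examples that lie far from it. Pigeonhole arguments like ours appear
in other settings, such as the closest string algorithm of Li, Ma and
Wang~\cite{LMW02}. Our contribution is to see that these operations by
themselves limit the number of positive counterexamples that an adversary can
give.

The last two sections are not needed for the main theorem. They show that if
randomization is allowed, the complexity of proper EQ-learning is
$2^{\Theta(\sqrt{n\log s})}$ for $n^2\le s\le 2^{n/16}$. The lower bound is
the argument of~\cite{Ang90,HKSS}, included for completeness. The matching time
bound appears to be new. For polynomial-size DNF, matching query complexity
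was obtained in~\cite{HKSS} by a computationally inefficient algorithm. In the
PAC model, Alekhnovich et al.~\cite{ABFKP} learn DNF properly in time
$2^{O(\sqrt{n\log s}\,\log n)}$, and Patel and Vempala~\cite{PV26} obtain a
bound of the same shape as ours for polyhedra with a constant margin.

\section{Preliminaries}

We identify a \emph{term} over $x_1,\dots,x_n$ with its set of literals. A
term \emph{covers} an assignment $a\in\{0,1\}^n$ if $a$ satisfies all of its
literals. It is an \emph{implicant} of $f$ if $f(a)=1$ for every $a$ that it
covers. An \emph{$s$-term DNF} is a disjunction of at most $s$ terms; the
empty disjunction is $0$.

Throughout, the target $f$ is an $s$-term DNF, and its terms are the
\emph{target terms}. We take $n\ge2$ and $2\le s\le 2^n$. We write $\log$ for
the base 2 logarithm and $[L]$ for $\{1,\dots,L\}$. The EQ model is recalled
in Appendix~\ref{app:model}.

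For a set $A$ of assignments, let $T(A)$ be the term consisting of the
literals satisfied by every member of $A$. This term covers every member of
$A$, and it can only lose literals as $A$ grows. It has $n$ literals when
$|A|=1$. The term $T(\emptyset)$ has all $2n$ literals and covers nothing. The
next fact is immediate from the definition.

\begin{fact}\label{fact:imp}
If a target term $t$ covers every member of $A$, then $t\subseteq T(A)$, and
so $T(A)$ is an implicant of $f$.
\end{fact}

\section{Candidates}\label{sec:cand}

Fix positive integers $m$ and $d$ with $md\ge n$.

\begin{definition}
A \emph{candidate} of a set $P$ of assignments is a term obtained by deleting
at most $d$ literals from $T(A)$, for some $A\subseteq P$ with
$1\le|A|\le m$.
\end{definition}

\begin{lemma}\label{lem:cand}
For any assignments $a_1,\dots,a_{m+1}$ there is an $i\in[m]$ such that
$T(\{a_1,\dots,a_{i+1}\})$ is a candidate of $\{a_1,\dots,a_i\}$.
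\end{lemma}

\begin{proof}
The chain
$T(\{a_1\})\supseteq T(\{a_1,a_2\})\supseteq\dots\supseteq
T(\{a_1,\dots,a_{m+1}\})$
starts with $n\le md$ literals, so one of its $m$ steps deletes at most $d$ of
them.
\end{proof}

\section{EQ-learning DNF using candidates}\label{sec:eq}

Algorithm~\ref{alg:eq} stores the positive counterexamples in $P$ and the
negative ones in $N$, and always proposes every candidate that has not been
refuted.

\begin{algorithm}[H]
\caption{Proper EQ-learning of DNF}\label{alg:eq}
\begin{algorithmic}
\STATE $P=N=\emptyset$
\LOOP
\STATE Let $h$ be the disjunction of all candidates of $P$ that cover no
member of $N$.
\STATE Query $h$. If the answer is yes, \textbf{return} $h$.
\STATE Add the counterexample $a$ to $P$ if $h(a)=0$, and to $N$ if $h(a)=1$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

Every hypothesis is a DNF, and the algorithm stops only with a correct one. It
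remains to count the counterexamples.

\medskip\noindent\textbf{Positive counterexamples.}
Suppose that one target term covers $m+1$ positive counterexamples
$a_1,\dots,a_{m+1}$, listed in order of arrival. Take $i$ from
Lemma~\ref{lem:cand}, and consider the query $h$ that was answered with
$a_{i+1}$. At that moment $T(\{a_1,\dots,a_{i+1}\})$ was already a candidate
of $P$. By Fact~\ref{fact:imp} it covers no member of $N$, so it was a term of
$h$. Hence $h(a_{i+1})=1$, which is impossible for a positive counterexample.
Since each positive counterexample is covered by some target term, there are
at most $sm$ of them.

\medskip\noindent\textbf{Negative counterexamples.}
The set $P$ only grows, so every term of every hypothesis is a candidate of
its final value. As $|P|\le sm$, the number of these candidates is at most
\[
\sum_{i\le m}\binom{sm}{i}\cdot\sum_{j\le d}\binom{n}{j}
\;\le\;(es)^m(n+1)^d\;=:\;K .
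\]
A negative counterexample is covered by a term of the current hypothesis, and
that term is never used again. So there are at most $K$ negative
counterexamples.

\medskip\noindent\textbf{Running time.}
There are at most $sm+K+1\le 2K+1$ queries. Each is formed by listing at most
$K$ terms and testing them on $N$, so the total time is $\poly(n,K)$. Choose
$d=\lceil\sqrt{n\log s/\log n}\,\rceil$ and $m=\lceil n/d\rceil$. Since
$\log s\le n$,
\[
\log K=m\log(es)+d\log(n+1)=O\bigl(\sqrt{n\log s\log n}\,\bigr).
\]
This establishes the main theorem of~\cite{HKSS}, with a factor
$\sqrt{\log n}$ saved in the exponent.

\begin{theorem}\label{thm:main}
There is a deterministic algorithm that properly EQ-learns $s$-term DNF with
time and query complexity $2^{O(\sqrt{n\log s\log n})}$.
\end{theorem}

The learner need not be told $s$. It can try the guesses $s=2,4,8,\dots$,
abandoning a run at positive counterexample number $sm+1$. Our count of
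negative counterexamples used only $|P|\le sm$, so the time bound applies to
abandoned runs too. There are at most $n$ runs, and the last guess is less
than twice the true value.

The same analysis sharpens Corollary~5 of~\cite{HKSS}, on certificates for DNF
size.

\begin{corollary}
If a Boolean function $g$ on $n$ variables has no DNF with at most
$K=2^{O(\sqrt{n\log s\log n})}$ terms, then there is a set of at most $2K+1$
assignments on which no $s$-term DNF agrees with $g$.
\end{corollary}

\begin{proof}
Run Algorithm~\ref{alg:eq} with target $g$. Until positive counterexample
number $sm+1$ arrives, every hypothesis has at most $K$ terms and is therefore
wrong, and there are at most $K$ negative counterexamples. Take all
counterexamples up to and including that one. An $s$-term DNF agreeing with
$g$ on them could have produced the same run, contradicting the bound of $sm$.
\end{proof}

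\section{A lower bound for properly learning DNF}\label{sec:lower}

This section repeats Angluin's approximate fingerprint argument~\cite{Ang90}
in the quantitative form of~\cite{HKSS}. We draw the variables of the target
independently, which shortens the calculation.

\begin{theorem}\label{thm:lower}
Let $n^2\le s\le2^{n/16}$. Every proper EQ algorithm for $s$-term DNF,
randomized or not, has worst-case expected query complexity
$2^{\Omega(\sqrt{n\log s})}$.
\end{theorem}

\begin{proof}
Let $w=\lfloor\frac12\sqrt{n\log s}\rfloor$. Let $f$ have $s$ terms, each the
conjunction of $w$ unnegated variables, all drawn independently and uniformly.
To each DNF $h$ with fewer than $2^w$ terms we attach an assignment $a_h$ with
$\Pr_f[f(a_h)=h(a_h)]\le s2^{-w}$. Discard any unsatisfiable terms of $h$.

If some term of $h$ has at most $n/2$ unnegated variables, let $a_h$ set
exactly those variables to $1$. Then $h(a_h)=1$, while
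$\Pr[f(a_h)=1]\le s2^{-w}$.

Otherwise, in any nonempty set of terms of $h$, some variable occurs unnegated
in at least half of them. So we can greedily falsify all terms by setting at
most $w$ variables to $0$. Let $a_h$ do this and set the other variables to
$1$. Then $h(a_h)=0$. Since $1-x\ge4^{-x}$ for $0\le x\le\frac12$, each term
of $f$ covers $a_h$ with probability at least
$(1-w/n)^w\ge4^{-w^2/n}\ge s^{-1/2}$. Hence
$\Pr[f(a_h)=0]\le e^{-\sqrt s}\le e^{-n}\le s2^{-w}$.

Let the oracle return $a_h$ whenever it is a counterexample, and put
$q=2^w/(2s)$. Fix the coins of the learner, and consider the run in which each
query $h$ is answered with $a_h$ for as long as the query complexity is at
most $q$. This run does not depend on $f$. By a union bound, with probability
at least $1/2$ all of its answers are counterexamples, and then the real run
has query complexity above $q$. Averaging over the coins, some target forces
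expected query complexity at least $q/2$. Finally,
$\log s\le\frac14\sqrt{n\log s}$ gives $\log q\ge\frac14\sqrt{n\log s}-2$.
\end{proof}

\section{Achieving this lower bound with a randomized algorithm}

The factor $\log n$ in Theorem~\ref{thm:main} comes from choosing which
literals to delete. We can avoid deletions by allowing many more positive
counterexamples and using random subsets of them.

\begin{theorem}\label{thm:rand}
There is a randomized algorithm that, given $s$, properly EQ-learns $s$-term
DNF in expected time $2^{O(\sqrt{n\log s})}$. Its output is always correct.
\end{theorem}

The next lemma takes the place of Lemma~\ref{lem:cand}. We prove it in
Appendix~\ref{app:proof}.

\begin{lemma}\label{lem:rand}
Let $m$ be any positive integer, let $L=2m\cdot2^{\lceil12n/m\rceil}$, and let
$a_1,\dots,a_L$ be any assignments. Let $J$ be the set of values of $2m$
independent uniform draws from $[L]$, and let
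$T_i=T(\{a_j: j\in J,\ j\le i\})$. With probability at least $1/4$, there is
an $i\in[L]$ such that $T_{i-1}$ covers $a_i$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
Let $m=\lceil\sqrt{n/\log s}\,\rceil$, take $L$ from Lemma~\ref{lem:rand}, and
put
\[
M=sL,\qquad \epsilon=\frac1{4Ls^{2m}},\qquad
R=\bigl\lceil\epsilon^{-1}\ln(2^{n+1}M)\bigr\rceil .
\]
A run of the algorithm starts with $h=0$ and queries $h$ repeatedly. After a
negative counterexample, it deletes the terms of $h$ that cover it. After the
$i$th positive counterexample $p_i$, for $i<M$, it adds to $h$ a batch of $R$
independent copies of the random term
\[
U_i=T(\{p_j: j\in J,\ j\le i\}),
\]
where $J$ is the set of values of $2m$ independent uniform draws from $[M]$.
If an $M$th positive counterexample arrives, the run is abandoned and a new
one begins. A run creates at most $MR$ terms, and each negative counterexample
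deletes at least one, so a run takes time
$\poly(n,M,R)=2^{O(\sqrt{n\log s})}$. We show that it is abandoned with
probability at most $1/2$.

Call an assignment \emph{$i$-likely} if, with probability at least $\epsilon$
over $J$, the term $U_i$ is an implicant of $f$ that covers it. No assignment
is $0$-likely. The $i$-likely assignments are determined before the $i$th
batch is drawn. Hence, except with probability
$M2^ne^{-\epsilon R}\le1/2$, for every batch $i$ that is drawn, each
$i$-likely assignment is covered by an implicant in that batch. Implicants are
never deleted, so in this event no $p_i$ is $(i-1)$-likely.

However, in every sequence $p_1,\dots,p_M$ of positive examples some $p_i$ is
$(i-1)$-likely. To see this, choose a set $I$ of $L$ indices whose examples
are covered by a single target term. With probability $s^{-2m}$ all the draws
land in $I$. Conditioned on this, every $U_i$ is an implicant by
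Fact~\ref{fact:imp}, and by Lemma~\ref{lem:rand} there is, with probability at
least $1/4$, an $i\in I$ such that $U_{i-1}$ covers $p_i$. One of these $L$
indices therefore has unconditional probability at least
$s^{-2m}/(4L)=\epsilon$. So in the event above the run is not abandoned.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABFKP}
M.~Alekhnovich, M.~Braverman, V.~Feldman, A.~Klivans, and T.~Pitassi.
The complexity of properly learning simple concept classes.
\emph{J. Comput. Syst. Sci.}, 74(1):16--34, 2008.

\bibitem{ANPS25}
J.~Alman, S.~Nadimpalli, S.~Patel, and R.~Servedio.
DNF learning via locally mixing random walks.
arXiv:2505.18839, 2025.

\bibitem{ALWZ}
R.~Alweiss, S.~Lovett, K.~Wu, and J.~Zhang.
Improved bounds for the sunflower lemma.
\emph{Ann. of Math.}, 194(3):795--815, 2021.

\bibitem{Ang88}
D.~Angluin. Queries and concept learning.
\emph{Machine Learning}, 2:319--342, 1988.

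\bibitem{Ang90}
D.~Angluin. Negative results for equivalence queries.
\emph{Machine Learning}, 5:121--150, 1990.

\bibitem{Bsh96}
N.~Bshouty.
A subexponential exact learning algorithm for DNF using equivalence queries.
\emph{Inform. Process. Lett.}, 59(1):37--39, 1996.

\bibitem{DDS15}
A.~De, I.~Diakonikolas, and R.~Servedio.
Learning from satisfying assignments. In \emph{Proc. SODA}, 2015.

\bibitem{HKSS}
L.~Hellerstein, D.~Kletenik, L.~Sellie, and R.~Servedio.
Tight bounds on proper equivalence query learning of DNF.
In \emph{Proc. COLT}, pages 31.1--31.18, 2012. arXiv:1111.1124.

\bibitem{HSW90}
D.~Helmbold, R.~Sloan, and M.~Warmuth.
Learning nested differences of intersection-closed concept classes.
\emph{Machine Learning}, 5:165--196, 1990.

\bibitem{KS04}
A.~Klivans and R.~Servedio.
Learning DNF in time $2^{\tilde O(n^{1/3})}$.
\emph{J. Comput. Syst. Sci.}, 68(2):303--318, 2004.

\bibitem{LMW02}
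M.~Li, B.~Ma, and L.~Wang.
On the closest string and substring problems.
\emph{J. ACM}, 49(2):157--171, 2002.

\bibitem{PV26}
S.~Patel and S.~Vempala.
Tight bounds for learning polyhedra with a margin.
arXiv:2604.14614, 2026.

\bibitem{Val84}
L.~Valiant. A theory of the learnable.
\emph{Commun. ACM}, 27(11):1134--1142, 1984.

\end{thebibliography}

\appendix

\section{Learning model}\label{app:model}

An \emph{equivalence query} presents a hypothesis $h$ to an oracle. The oracle
says yes if $h$ and $f$ compute the same function. Otherwise it returns a
\emph{counterexample}, an assignment $a$ with $h(a)\ne f(a)$, which is
\emph{positive} if $f(a)=1$ and \emph{negative} if $f(a)=0$. The learner is
done when the oracle says yes. The oracle may choose counterexamples
adversarially, knowing the entire history, including past coin tosses. The
\emph{query complexity} of a proper learner is the total number of terms in
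its hypotheses, with the hypothesis $0$ counted as one term. It is a lower
bound on the running time.

\section{Proof of Lemma~\ref{lem:rand}}\label{app:proof}

We use an encoding argument, in the spirit of those used for the sunflower
lemma~\cite{ALWZ}.

\begin{proof}
Let $B\subseteq J$ be the set of values of the first $m$ draws. Let $D_i$ be
the set of literals that are falsified by $a_i$ but by no $a_j$ with $j\in B$
and $j<i$. Then $T_{i-1}\setminus T_i\subseteq D_i$. Put
$W=\sum_{i\in J}|D_i|$.

Fix a literal $\ell$. It lies in $D_i$ for at most one $i\in B$. Now consider
one of the last $m$ draws, with value $i$. If $i\notin B$ and $\ell\in D_i$,
then among this draw and the first $m$, it is the unique smallest one whose
assignment falsifies $\ell$. By symmetry this has probability at most
$1/(m+1)$. So each of the $2n$ literals contributes at most $2$ to
$\mathbb{E}[W]$, and Markov's inequality gives $\Pr[W>8n]\le1/2$.

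Now fix the first $m$ draws, which fixes every $D_i$. Call a value of $J$
\emph{bad} if $W\le8n$ and no $T_{i-1}$ covers $a_i$. For a bad $J$,
\[
i\in J\iff T_i\text{ covers }a_i ,
\]
because $T_i=T_{i-1}$ when $i\notin J$. Encode a bad $J$ by writing $T_L$ with
$2n$ bits and then, for each $i\in J$ in decreasing order, the subset
$T_{i-1}\setminus T_i$ of $D_i$ with $|D_i|$ bits. Pad the result to $10n$
bits. To decode, go through $i=L,\dots,1$. Knowing $T_i$, use the displayed
equivalence to decide whether $i\in J$. If so, the next $|D_i|$ bits give
$T_{i-1}$; if not, $T_{i-1}=T_i$. Thus there are at most $2^{10n}$ bad values.

A given value of $J$ has at most $2m$ elements, and it arises only if the last
$m$ draws all land in it. This has probability at most
$(2m/L)^m\le2^{-12n}$. Therefore the probability that no $T_{i-1}$ covers
$a_i$ is at most $1/2+2^{-2n}\le3/4$.
\end{proof}

\end{document}
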